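# EXISTENCE OF FINITELY TERMINATING POSITIVE-DEFINITE AND SKEW-HERMITIAN SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive-definite and skew-Hermitian splitting (PSS) method converges for every choice of its skew-Hermitian matrix and its positive parameter. We ask how small its convergence factor can be made by choosing both. For every positive-definite complex matrix of order $n$ the answer is zero: some stationary PSS iteration, with a single real parameter, gives the exact solution in at most $n$ steps. The same holds for positive-semidefinite matrices with no eigenvalue on the imaginary axis. The splitting can be taken real when the matrix and its eigenvalues are real. The proof is nonconstructive, and applies the Brouwer degree to a weighted form of the triangular and skew-Hermitian splitting (TSS). We also show that $n$ steps may be necessary, and that in the worst case the best PSS iteration needs $\Theta(\min\{n,\sqrt\kappa\})$ steps to halve the error in its natural norm, where $\kappa$ is the condition number of the Hermitian part.

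**Key words.** positive-definite matrix, skew-Hermitian matrix, splitting iteration method, finite termination, inverse eigenvalue problem, Brouwer degree

**AMS subject classifications.** 65F10, 65F18, 15A29

## 1. Introduction

Let

$$Ax=b,\qquad A=(a_{j,k})\in\mathbb C^{n\times n},\quad b\in\mathbb C^n, \tag{1}$$

be a nonsingular linear system, and write $H=\frac12(A+A^*)$. We call $A$ positive definite (semidefinite) when $H$ is. Every skew-Hermitian matrix $S$ gives a splitting $A=P+S$ in which $P$ also has Hermitian part $H$. On such splittings Bai, Golub, Lu, and Yin [3] built the following scheme.

THE PSS ITERATION METHOD. Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\ldots$, solve

$$\begin{cases}(\alpha I+P)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-P)x^{(k+\frac12)}+b.\end{cases}$$

Its iteration matrix is

$$M=M(\alpha,S)=(\alpha I+S)^{-1}(\alpha I-P)(\alpha I+P)^{-1}(\alpha I-S). \tag{2}$$

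A Hermitian $P$ gives the HSS method of Bai, Golub, and Ng [4], a normal $P$ gives the NSS method, and the TSS methods of [3] use a triangular $P$. It is proved in [3] that the spectral radius satisfies $\rho(M)<1$ for all $S$ and $\alpha$ when $A$ is positive definite. The choice of $S$ and $\alpha$ is left there for further study. In this paper we ask what the best choice can achieve. *What is the minimum of $\rho(M(\alpha,S))$? In particular, can a PSS iteration be a direct method?*

Earlier optimization results concern the parameter for a prescribed splitting. For HSS, the optimized upper bound in [4] is

$$\sigma(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}. \tag{3}$$

Bai, Golub, and Li [2] minimized the spectral radius itself for real two-by-two matrices and certain block matrices. Huang and Ma [9] studied optimal parameters, under additional conditions, for splittings with a semidefinite second part.

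A zero convergence factor is known to occur when $\alpha I$ is replaced by a suitable matrix. Examples are the preconditioned HSS method with the exact Schur complement [5], and a shift equal to the Hermitian splitting matrix [13, section 4]. The classical alternating direction iteration also terminates for commuting Hermitian parts if its parameter runs through their eigenvalues [14]. We know of no earlier result that determines the optimum over $S$ for the stationary iteration (2).

We prove that this optimum is zero for every positive-definite $A\in\mathbb C^{n\times n}$; see Theorem 3.3. The step from NSS to PSS taken in [3] is essential. When $A$ is Hermitian, every HSS or NSS iteration has $\rho(M)\ge\sigma(\kappa)$. Moreover, the upper bound used in [3] is never smaller than $\sigma(\kappa)$, so it cannot detect the improvement.

Two ingredients of the proof come from earlier work. Hwang, Hwang-Ma, and Sheu [10] showed that a skew-symmetric perturbation can equalize the real parts of the eigenvalues of a symmetric positive-definite matrix. Lelièvre, Nier, and Pavliotis [12] gave an explicit such perturbation, and we use their formula, in a different basis, to define a weighted TSS. The second ingredient is the inverse eigenvalue problem for Jacobi matrices with a rank-one imaginary part [1, 11]. Our problem is quadratic in $S$ and prescribes the whole spectrum. We connect it to the Jacobi problem by a homotopy, and the weights keep solutions from escaping along the way.

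Section 2 reformulates nilpotency of $M$ and solves a model problem. Section 3 introduces the weighted TSS and proves finite termination. Lower bounds follow in section 4, applications and examples in section 5, and concluding remarks in section 6.

## 2. PSS iteration matrix and its nilpotency

Let $A$ be nonsingular and positive semidefinite. As in [3], put

$$V=(\alpha I-P)(\alpha I+P)^{-1},\qquad \widetilde M=(\alpha I+S)M(\alpha I+S)^{-1}=V(\alpha I-S)(\alpha I+S)^{-1}.$$

The matrix $(\alpha I-S)(\alpha I+S)^{-1}$ is unitary, and

$$\|(\alpha I\pm P)y\|_2^2=\alpha^2\|y\|_2^2+\|Py\|_2^2\pm2\alpha\,y^*Hy. \tag{4}$$

Hence $\|\widetilde M\|_2=\|V\|_2\le1$. Thus the error never increases in the norm $\|(\alpha I+S)\,\cdot\,\|_2$, which we call the natural norm. Since $\alpha I+P$ has Hermitian part $\alpha I+H$, we also have

$$\|(\alpha I+P)^{-1}\|_2\le\frac1{\alpha+\lambda_{\min}(H)}. \tag{5}$$

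For $B\in\mathbb C^{n\times n}$ and $0\le\theta\le1$, define

$$Z(B,\theta;\alpha,S)=\frac1\alpha\left[B(\alpha^2I-\theta S^2)+S\right].$$

A matrix of order $n$ is called *unipotent* if its characteristic polynomial is $(z-1)^n$. We need three lemmas.

LEMMA 2.1. *Let $A$ be nonsingular and positive semidefinite, let $S$ be skew-Hermitian, and let $\alpha>0$.*

(a) *$M$ is nilpotent if and only if $Z=Z(A^{-1},1;\alpha,S)$ is unipotent.*

(b) *If $M$ is nilpotent, then $\alpha$ is an eigenvalue of $P$, and $\|S\|_2\le\|\alpha I+S\|_2\le2n\|A\|_2$.*

*Proof.* From $PS=AS-S^2$ we obtain

$$(\alpha I\pm P)(\alpha I\pm S)=\alpha^2I+PS\pm\alpha A=\alpha A(Z\pm I).$$

Therefore $M=(Z+I)^{-1}(Z-I)$, which proves (a). The same identities give $I-M=2\alpha(\alpha I+S)^{-1}(\alpha I+P)^{-1}A$, that is,

$$(I-\widetilde M)(\alpha I+S)=2\alpha(\alpha I+P)^{-1}A. \tag{6}$$

Suppose that $M$ is nilpotent. The only factor in (2) that can be singular is $\alpha I-P$, so $\alpha$ is an eigenvalue of $P$. Moreover, $(I-\widetilde M)^{-1}=\sum_{k=0}^{n-1}\widetilde M^k$ has norm at most $n$. Now (5) and (6) give $\|\alpha I+S\|_2\le 2n\|A\|_2$. Finally, $\|\alpha I+S\|_2^2=\alpha^2+\|S\|_2^2$. □

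LEMMA 2.2. *Let $B$ be Hermitian positive semidefinite with largest eigenvalue $1/h>0$. Let $S$ be skew-Hermitian, $\alpha>0$, and $0\le\theta\le1$. If $Z(B,\theta;\alpha,S)$ is unipotent, then*

$$h/n\le\alpha\le nh\qquad\text{and}\qquad\|S\|_2\le n^2h.$$

*Proof.* Put $K=S/\alpha$ and $E=(I+\theta K^*K)^{1/2}$. Then $E$ commutes with $K$, and $Z=\alpha BE^2+K$ is similar to $X+K$, where $X=\alpha EBE$ is Hermitian positive semidefinite. Taking real parts in $\operatorname{tr}Z=\operatorname{tr}Z^2=n$ gives

$$\operatorname{tr}X=n,\qquad\|X\|_F^2-\|K\|_F^2=n.$$

As $\|X\|_F\le\operatorname{tr}X$, we get $\|K\|_F^2\le n^2-n$, and so $\operatorname{tr}E^2\le n^2$. Consequently,

$$\frac1h\le\operatorname{tr}B\le\operatorname{tr}(BE^2)=\frac n\alpha\le\frac{n^2}h.$$

This bounds $\alpha$, and then $\|S\|_2\le\alpha\|K\|_F\le n^2h$. □

We shall work on the parameter set

$$\mathcal X=\{(\alpha,d,s):\ \alpha>0,\ d\in\mathbb R^n,\ s\in[0,\infty)^{n-1}\}\subset\mathbb R^{2n}.$$

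Let $S_0(d,s)$ be the skew-Hermitian tridiagonal matrix with diagonal entries $\mathrm id_j$, subdiagonal entries $s_j$, and superdiagonal entries $-s_j$.

A Jacobi matrix is a real symmetric tridiagonal matrix with positive off-diagonal entries. For such a matrix $J$, let $p$ be its characteristic polynomial, and let $q$ be that of the submatrix without the first row and column. The classical inverse theorem (see [7]) states that $J\mapsto(p,q)$ is a bijection onto the pairs of monic polynomials of degrees $n$ and $n-1$ with real, strictly interlacing zeros. The next lemma is a known consequence [1, 11], which we prove in our notation.

LEMMA 2.3. *Let $h>0$, and let $e_1$ be the first unit vector. The map sending $(\alpha,d,s)$ to the characteristic polynomial of*

$$Z=Z\big(h^{-1}e_1e_1^*,\,0;\,\alpha,S_0(d,s)\big)$$

*is one-to-one on the interior of $\mathcal X$. It takes the value $(z-1)^n$ at an interior point with $d=0$.*

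*Proof.* We have $Z=\gamma e_1e_1^*+S_0/\alpha$ with $\gamma=\alpha/h$. Let $J$ be the Jacobi matrix with diagonal $d/\alpha$ and off-diagonal $s/\alpha$. The matrices $S_0/\alpha$ and $\mathrm iJ$ are diagonally similar, so

$$\mathrm i^{-n}\det(\mathrm iwI-Z)=p(w)+\mathrm i\gamma q(w).$$

The left-hand side determines $p$, $\gamma$, and $q$. It therefore determines $\alpha$ and $J$, and hence $d$ and $s$.

The value $(z-1)^n$ corresponds to $p+\mathrm i\gamma q=(w+\mathrm i)^n$, which has $\gamma=n$. For $w=\cot\phi$ with $0<\phi<\pi$, this reads

$$p(w)=\frac{\cos n\phi}{\sin^n\phi},\qquad nq(w)=\frac{\sin n\phi}{\sin^n\phi}.$$

The zeros of $p$ and $q$ are real and strictly interlace, so the value is attained. Replacing $d$ by $-d$ conjugates $Z$ and preserves unipotency. By uniqueness, $d=0$. □

## 3. Weighted TSS and finite termination

Until Theorem 3.3 we assume that $A$ is positive semidefinite and upper triangular, and that

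$$0<h_1<h_2<\cdots<h_n,\quad\text{where } h_j=\operatorname{Re}a_{j,j},\qquad\text{and}\qquad a_{j,j+1}>0\quad(j<n). \tag{7}$$

For $(\alpha,d,s)\in\mathcal X$ define the weights

$$r_j=\frac{s_j}{s_j+a_{j,j+1}}\in[0,1),\qquad r_{j,k}=r_jr_{j+1}\cdots r_{k-1}\quad(j<k).$$

Let $S=S_A(d,s)$ be the skew-Hermitian matrix with entries

$$S_{j,j}=\mathrm id_j,\qquad S_{j,k}=-\frac{r_{j,k}}{1-r_{j,k}}\,a_{j,k},\qquad S_{k,j}=-\overline{S_{j,k}}\qquad(j<k). \tag{8}$$

Its tridiagonal part is $S_0(d,s)$. The off-diagonal entries of $P=A-S$ are

$$P_{j,k}=\frac{a_{j,k}}{1-r_{j,k}},\qquad P_{k,j}=-r_{j,k}\overline{P_{j,k}}\qquad(j<k). \tag{9}$$

We call this splitting a *weighted TSS*. For $s=0$, with $d_j=0$ or $d_j=\operatorname{Im}a_{j,j}$, it reduces to the two upper triangular splittings of [3]. For $s\neq0$ the matrix $P$ is no longer triangular, but its diagonal still controls its spectrum.

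LEMMA 3.1. *Let $P=A-S_A(d,s)$, and let $1\le\ell\le m\le n$. Every eigenvalue $\mu$ of the principal submatrix of $P$ with indices $\ell,\ldots,m$ satisfies*

$$h_\ell\le\operatorname{Re}\mu\le h_m. \tag{10}$$

*Moreover, $M(\alpha,S_A(d,s))$ is not nilpotent if some $s_j=0$. Both statements also hold for $A=\operatorname{diag}(h_1,\ldots,h_n)$ with $0<h_1<\cdots<h_n$ and $S=S_0(d,s)$.*

*Proof.* By continuity of eigenvalues, it suffices to prove (10) when all $s_j>0$. Let $G=\operatorname{diag}(g_1,\ldots,g_n)$, where $g_j=r_{j,n}$ for $j<n$ and $g_n=1$. Then $g_j/g_k=r_{j,k}$ for $j<k$, and (9) gives

$$GP+P^*G=2\operatorname{diag}(g_1h_1,\ldots,g_nh_n). \tag{11}$$

For diagonal $A$ and $S=S_0$, this holds with $G=I$. Since $G$ is diagonal, (11) passes to principal submatrices. If $y$ is an eigenvector for $\mu$, it follows that

$$\operatorname{Re}\mu\sum_{j=\ell}^mg_j|y_j|^2=\sum_{j=\ell}^mg_jh_j|y_j|^2,$$

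which proves (10).

Now let $s_j=0$, and partition the indices after $j$. Every weight that crosses the partition vanishes. Thus $S=\operatorname{diag}(S_1,S_2)$, and $P$ is block upper triangular, with diagonal blocks $P_1$ and $P_2$, say. Then $M$ is block upper triangular with diagonal blocks

$$(\alpha I+S_k)^{-1}(\alpha I-P_k)(\alpha I+P_k)^{-1}(\alpha I-S_k),\qquad k=1,2.$$

If $M$ were nilpotent, both blocks would be singular, and $\alpha$ would be an eigenvalue of both $P_1$ and $P_2$. By (10), this would give $\alpha\le h_j<h_{j+1}\le\alpha$, a contradiction. □

When all $s_j>0$, the skew-Hermitian part of $P$ has off-diagonal entries $\frac{g_k+g_j}{g_k-g_j}H_{j,k}$. Up to sign, this is formula (41) of [12], and (11) corresponds to the Lyapunov identity behind it. In [12] the basis makes the diagonal of $H$ constant. Here it is an ordered Schur basis of $A$, and the weights are unknowns.

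We use two standard properties of the Brouwer degree [15]. Let $\Omega\subset\mathbb R^m$ be bounded and open.

* If $f_t:\overline\Omega\to\mathbb R^m$ is a continuous homotopy and $v\notin f_t(\partial\Omega)$ for all $t$, then $\deg(f_t,\Omega,v)$ does not depend on $t$. If this degree is nonzero, then $v\in f_t(\Omega)$.
* If a continuous map $f:\overline\Omega\to\mathbb R^m$ is one-to-one on $\Omega$ and $v\in f(\Omega)\setminus f(\partial\Omega)$, then $\deg(f,\Omega,v)=\pm1$.

LEMMA 3.2. *Let $A$ be positive semidefinite and upper triangular, and let (7) hold. Then $M(\alpha,S_A(d,s))$ is nilpotent for some $(\alpha,d,s)\in\mathcal X$. If $A$ is real, one can take $d=0$.*

*Proof.* For $0\le t\le1$, let $A_t$ be the upper triangular matrix with entries

$$(A_t)_{j,j}=h_j+\mathrm it\operatorname{Im}a_{j,j},\qquad(A_t)_{j,k}=t^{k-j}a_{j,k}\quad(j<k).$$

It is nonsingular, $A_1=A$, and $A_0=\operatorname{diag}(h_1,\ldots,h_n)$. Its Hermitian part is the entrywise product of $H$ and the positive-semidefinite matrix $(t^{|j-k|})$. By the Schur product theorem [8], $A_t$ is positive semidefinite. For $t>0$ it satisfies (7).

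Put $S_t(d,s)=S_{A_t}(d,s)$ for $t>0$. The tridiagonal part of $S_t$ is $S_0$. For $k\ge j+2$, the inequality $r_{j,k}\le r_j$ for the weights of $A_t$ gives

$$|(S_t)_{j,k}|\le t^{k-j}|a_{j,k}|\frac{r_j}{1-r_j}=t^{k-j-1}\frac{|a_{j,k}|}{a_{j,j+1}}\,s_j.$$

Hence $S_t(d,s)\to S_0(d,s)$ as $t\to0$, uniformly on bounded sets.

We now deform $Z(B,\theta;\alpha,S)$ through three consecutive stages. In each stage $t$ decreases from $1$ to $0$.

| Stage | $B$ | $\theta$ | $S$ |
|---|---|---|---|
| I | $A_t^{-1}$ | $1$ | $S_t(d,s)$ |
| II | $\operatorname{diag}(1/h_1,\,t/h_2,\ldots,t/h_n)$ | $1$ | $S_0(d,s)$ |
| III | $h_1^{-1}e_1e_1^*$ | $t$ | $S_0(d,s)$ |

The stages agree at their junctions. Identify the monic complex polynomials of degree $n$ with $\mathbb R^{2n}$. The characteristic polynomial of $Z$ then defines a continuous homotopy of maps $\mathcal X\to\mathbb R^{2n}$. Call $(\alpha,d,s)$ a *solution* if its image is $(z-1)^n$.

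First, the solutions are uniformly bounded, and $\alpha$ stays away from zero. In stage I, Lemma 2.1 and (10) give

$$h_1\le\alpha\le h_n,\qquad\|S\|_2\le2n\max_t\|A_t\|_2.$$

In stages II and III, Lemma 2.2 applies with $h=h_1$. In all stages, $|d_j|$ and $s_j$ are at most $\|S\|_2$.

Second, no solution has $s_j=0$. In stage I this follows from Lemmas 2.1(a) and 3.1. The same lemmas apply in stage II for $t>0$, because $B^{-1}=\operatorname{diag}(h_1,h_2/t,\ldots,h_n/t)$ has strictly increasing entries. In the remaining cases $B=h_1^{-1}e_1e_1^*$. If $s_j=0$, then $Z$ is block diagonal and its trailing block is skew-Hermitian, so $Z$ is not unipotent.

Consequently, for large $R$ all solutions of all stages lie in the open box

$$\Omega=\Big(\frac{h_1}{2n},R\Big)\times(-R,R)^n\times(0,R)^{n-1},$$

whose closure is contained in $\mathcal X$. By Lemma 2.3, the degree at $(z-1)^n$ is $\pm1$ at the end of stage III. It is therefore $\pm1$ at the beginning of stage I, and a solution exists there. Lemma 2.1(a) shows that the corresponding $M$ is nilpotent.

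If $A$ is real, set $d=0$ throughout. All matrices in the homotopy are then real, and we obtain maps from $(\alpha,s)\in\mathbb R^n$ to the real monic polynomials, identified with $\mathbb R^n$. The final map is still one-to-one in the interior, and it attains $(z-1)^n$ by Lemma 2.3. The same argument applies. □

We can now remove the assumptions on the form of $A$.

THEOREM 3.3. *Let $A\in\mathbb C^{n\times n}$ be positive definite or, more generally, positive semidefinite with no eigenvalue on the imaginary axis. Then there exist a skew-Hermitian $S\in\mathbb C^{n\times n}$ and $\alpha>0$ such that*

$$M(\alpha,S)^n=0.$$

*Thus the PSS iteration gives the exact solution of (1) in at most $n$ steps, for every $b$ and every $x^{(0)}$. One can arrange that*

$$\min_j\operatorname{Re}\lambda_j(A)\le\alpha\le\max_j\operatorname{Re}\lambda_j(A),\qquad\|S\|_2\le2n\|A\|_2. \tag{12}$$

*If $A$ and its eigenvalues are real, then $S$ can also be taken real.*

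*Proof.* A unitary similarity applied to both $A$ and $S$ transforms $M$ by the same similarity. By Schur's theorem, we may thus assume that $A$ is upper triangular, with the numbers $h_j=\operatorname{Re}a_{j,j}$ in nondecreasing order. The hypothesis gives $h_1>0$.

Let $\Delta$ be the upper bidiagonal matrix with diagonal $2,3,\ldots,n+1$ and superdiagonal entries equal to $1$. Its Hermitian part is positive definite by diagonal dominance. For all small $\varepsilon>0$, the matrix $A+\varepsilon\Delta$ is positive definite, its diagonal has strictly increasing real parts, and its superdiagonal has no zero entry. A diagonal unitary similarity makes the superdiagonal positive, so that (7) holds.

Lemma 3.2 now provides a pair $(\alpha_\varepsilon,S_\varepsilon)$ whose iteration matrix for $A+\varepsilon\Delta$ is nilpotent. By Lemma 2.1(b) and (10),

$$h_1\le\alpha_\varepsilon\le h_n+(n+1)\varepsilon,\qquad\|S_\varepsilon\|_2\le2n\|A+\varepsilon\Delta\|_2.$$

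Along some sequence $\varepsilon\to0$, these pairs converge to a pair $(\alpha,S)$ that satisfies (12). Since $\alpha>0$, the matrix (2) is continuous at the limit, and $M(\alpha,S)^n=0$.

If $A$ and its eigenvalues are real, both similarities can be taken real, and Lemma 3.2 gives a real $S_\varepsilon$. □

## 4. Lower bounds

We first show that Theorem 3.3 cannot be reached through the estimate $\rho(M)\le\|V\|_2$ of [3], nor in general with a normal $P$.

THEOREM 4.1. *Let $A$ be positive definite, and let $\sigma(\kappa)$ be given by (3). Every PSS and every $\alpha>0$ satisfy $\|V\|_2\ge\sigma(\kappa)$. If $A$ is Hermitian and $P$ is normal, then also $\rho(M)\ge\sigma(\kappa)$.*

*Proof.* Let $y$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. Then $\|Py\|_2\ge\operatorname{Re}y^*Py=\lambda$, and (4) gives

$$\|V\|_2^2\ge\frac{\alpha^2+\|Py\|_2^2-2\alpha\lambda}{\alpha^2+\|Py\|_2^2+2\alpha\lambda}\ge\Big(\frac{\alpha-\lambda}{\alpha+\lambda}\Big)^2.$$

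Choose $\lambda=\lambda_{\min}(H)$ if $\alpha\ge\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$, and $\lambda=\lambda_{\max}(H)$ otherwise. This proves the first claim.

If $A$ is Hermitian and $A-S$ is normal, then $AS=SA$. Hence $\widetilde M$ is normal, and $\rho(M)=\|\widetilde M\|_2=\|V\|_2$. □

Next we show that all $n$ steps may be needed, even when $A$ has only two distinct eigenvalues.

THEOREM 4.2. *Let $A=\operatorname{diag}(1,\kappa,\ldots,\kappa)$ with $\kappa>1$ and $n\ge2$. For every skew-Hermitian $S$, every $\alpha>0$, and $1\le k<n$, we have $M^k\ne0$ and*

$$\min\{\|M^k\|_2,\|\widetilde M^k\|_2\}\ge1-\frac{2k}{\sqrt\kappa+1}. \tag{13}$$

*Proof.* Suppose that $M^k=0$. Then $M$ has at least two Jordan blocks, so the null space of $\alpha I-P$ has dimension at least two. It contains a unit vector $y\perp e_1$, and $\alpha=\operatorname{Re}y^*Py=\kappa$. Lemma 2.1(a) then leads to the contradiction

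$$n=\operatorname{Re}\operatorname{tr}Z=\frac1\alpha\operatorname{tr}\big(A^{-1}(\alpha^2I+S^*S)\big)\ge\alpha\operatorname{tr}A^{-1}=\kappa+n-1.$$

To prove (13), assume first that $\alpha\ge\sqrt\kappa$, and put $u=(\alpha I+S)e_1$. By (5) and (6), $\|u-\widetilde Mu\|_2\le2\alpha/(\alpha+1)$. Since $\|\widetilde M\|_2\le1$,

$$\|u-\widetilde M^ku\|_2\le\frac{2k\alpha}{\alpha+1}.$$

Now $\|u\|_2\ge\alpha$ and $e_1-M^ke_1=(\alpha I+S)^{-1}(u-\widetilde M^ku)$. Hence both norms in (13) are at least $1-2k/(\alpha+1)$, which suffices.

Assume next that $\alpha\le\sqrt\kappa$. Let $M_\circ$ be the iteration matrix for $\kappa I$ with the same $\alpha$ and $S$. It is a function of $S$, so it is normal and commutes with $\alpha I+S$. To each eigenvalue $\mathrm i\omega$ of $S$ corresponds an eigenvalue of $M_\circ$ of modulus

$$\left|\frac{\alpha-\kappa+\mathrm i\omega}{\alpha+\kappa-\mathrm i\omega}\right|\ge\frac{\kappa-\alpha}{\kappa+\alpha}\ge\sigma(\kappa).$$

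Because $A-\kappa I$ has rank one and $V=2\alpha(\alpha I+P)^{-1}-I$, both $M-M_\circ$ and $\widetilde M-M_\circ$ have rank one. By telescoping, $M^k-M_\circ^k$ has rank at most $k<n$. Thus $M^kx=M_\circ^kx$ for some $x\ne0$, and $\|M^k\|_2\ge\sigma(\kappa)^k$. The same argument applies to $\widetilde M$. Bernoulli's inequality completes the proof. □

For $n\ge2$ and $\kappa>1$, consider all positive-definite matrices of order $n$ whose Hermitian parts have condition number at most $\kappa$. Let $\nu(n,\kappa)$ be the least $k$ such that each of them admits a pair $(\alpha,S)$ with $\|\widetilde M^k\|_2\le\frac12$.

COROLLARY 4.3. *It holds that*

$$\min\Big\{n,\frac{\sqrt\kappa+1}4\Big\}\le\nu(n,\kappa)\le\min\Big\{n,\Big\lceil\frac{\ln2}2\sqrt\kappa\Big\rceil\Big\}.$$

*Proof.* The lower bound follows from (13), and $\nu\le n$ follows from Theorem 3.3. For HSS with $\alpha=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$, we have $\|\widetilde M\|_2\le\sigma(\kappa)\le e^{-2/\sqrt\kappa}$, which gives the remaining bound. □

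In this worst-case sense, HSS is optimal among all PSS methods, up to a constant factor, as long as $\sqrt\kappa\le n$. Beyond that point the step count of the best PSS method stays of order $n$, however large $\kappa$ is.

## 5. Applications and examples

The semidefinite case of Theorem 3.3 covers saddle-point matrices written in the form

$$A=\begin{bmatrix}W&F\\-F^*&N\end{bmatrix}, \tag{14}$$

for which HSS iterations were analyzed in [5, 6].

COROLLARY 5.1. *Let $A\in\mathbb C^{n\times n}$ have the form (14), where $W$ is positive definite, $N$ is positive semidefinite, and $F$ has full column rank. Then $M(\alpha,S)^n=0$ for some skew-Hermitian $S$ and some $\alpha>0$.*

*Proof.* The matrix $A$ is positive semidefinite. Suppose that $Ax=\mathrm i\omega x$ with $\omega$ real, and let $u$ and $p$ be the two blocks of $x$. Then

$$0=\operatorname{Re}x^*Ax=\operatorname{Re}u^*Wu+\operatorname{Re}p^*Np,$$

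so $u=0$. The first block row gives $Fp=0$, and hence $x=0$. Theorem 3.3 applies. □

For real matrices of order two, a terminating splitting can be written down explicitly. It is real even when the eigenvalues are not.

*Example* 5.2. Let $A\in\mathbb R^{2\times2}$ satisfy the hypothesis of Theorem 3.3. After an orthogonal similarity we may write

$$A=\begin{bmatrix}m+\delta&-a\\a&m-\delta\end{bmatrix},\qquad\text{and we seek}\qquad S=\begin{bmatrix}0&-s\\s&0\end{bmatrix}.$$

Put $\tau=\det A/\operatorname{tr}A>0$, $c=m+\mathrm ia$, and $\zeta=\alpha+\mathrm is$. The matrix $M$ is nilpotent exactly when $\det(\alpha I-P)=0$ and $\operatorname{tr}Z=2$, that is, when

$$|\zeta-c|=|\delta|\qquad\text{and}\qquad|\zeta-\tau|=\tau.$$

Since $|c-\tau|^2=\tau^2+\delta^2$, both equations are satisfied by

$$\zeta=\tau\,\frac{c+\mathrm i\delta}{\tau+\mathrm i\delta}.$$

This point is nonzero and lies on the second circle, so $\alpha>0$.

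For $A=\operatorname{diag}(5,10)$ we find $\zeta=6+2\mathrm i$. Thus $\alpha=6$ and

$$P=\begin{bmatrix}5&2\\-2&10\end{bmatrix},\qquad S=\begin{bmatrix}0&-2\\2&0\end{bmatrix},\qquad M=\frac16\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad M^2=0.$$

By Theorem 4.1, every HSS or NSS iteration for this matrix has $\rho(M)\ge3-2\sqrt2$.

## 6. Concluding remarks

We have shown that the optimal convergence factor of the stationary PSS method is zero for every positive-definite complex matrix. It is attained with a parameter between the extreme real parts of the eigenvalues of $A$, and with a skew-Hermitian part of norm at most $2n\|A\|_2$. The bound of $n$ steps is sharp, and the worst-case number of steps needed to halve the error in the natural norm has order $\min\{n,\sqrt\kappa\}$.

Theorem 3.3 describes the reach of the PSS framework but does not supply a practical solver. Its proof uses a Schur form, and the resulting splitting need not be sparse. Two questions remain open. One is whether a real positive-definite matrix of order $n\ge3$ with nonreal eigenvalues always has a *real* terminating splitting. The other is how small the convergence factor can be made when $S$ must have the sparsity pattern of $|A|+|A|^T$.

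## REFERENCES

[1] Yu. Arlinskiĭ and E. Tsekanovskiĭ, *Non-self-adjoint Jacobi matrices with a rank-one imaginary part*, J. Funct. Anal., 241 (2006), pp. 383–438.

[2] Z.-Z. Bai, G.H. Golub, and C.-K. Li, *Optimal parameter in Hermitian and skew-Hermitian splitting method for certain two-by-two block matrices*, SIAM J. Sci. Comput., 28 (2006), pp. 583–603.

[3] Z.-Z. Bai, G.H. Golub, L.-Z. Lu, and J.-F. Yin, *Block triangular and skew-Hermitian splitting methods for positive-definite linear systems*, SIAM J. Sci. Comput., 26 (2005), pp. 844–863.

[4] Z.-Z. Bai, G.H. Golub, and M.K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.

[5] Z.-Z. Bai, G.H. Golub, and J.-Y. Pan, *Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems*, Numer. Math., 98 (2004), pp. 1–32.

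[6] M. Benzi and G.H. Golub, *A preconditioner for generalized saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 20–41.

[7] C. de Boor and G.H. Golub, *The numerically stable reconstruction of a Jacobi matrix from spectral data*, Linear Algebra Appl., 21 (1978), pp. 245–260.

[8] R.A. Horn and C.R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Cambridge, 2013.

[9] N. Huang and C. Ma, *Positive definite and semi-definite splitting methods for non-Hermitian positive definite linear systems*, J. Comput. Math., 34 (2016), pp. 300–316.

[10] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, *Accelerating Gaussian diffusions*, Ann. Appl. Probab., 3 (1993), pp. 897–913.

[11] R. Kozhan and M. Tyaglov, *A generalized Hermite–Biehler theorem and non-Hermitian perturbations of Jacobi matrices*, arXiv:2302.07018, 2023.

[12] T. Lelièvre, F. Nier, and G.A. Pavliotis, *Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion*, J. Stat. Phys., 152 (2013), pp. 237–274. Equation numbers refer to arXiv:1212.0876.

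[13] M. Masoudi and D.K. Salkuyeh, *Positive semidefinite and positive semidefinite splitting iteration methods for solving nonsingular positive semidefinite systems*, arXiv:2503.02361, 2025.

[14] D.W. Peaceman and H.H. Rachford, Jr., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

[15] N.G. Lloyd, *Degree Theory*, Cambridge Tracts in Math. 73, Cambridge University Press, Cambridge, 1978.
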